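\documentclass{amsproc}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\newcommand{\T}{\mathbb{T}}

\begin{document}

\title[Isospectral Time Scales]{Isospectral Time Scales of Prescribed\\ Order Type and Hausdorff Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study how much of a compact time scale is determined by the Dirichlet spectrum of $y^{\Delta^2}+\lambda y^\sigma=0$. There is an absolute constant $p_0$ such that every positive sequence with $\lambda_n/n^{p_0}$ nondecreasing is exactly such a spectrum. For each of these sequences we find all order types and Hausdorff dimensions of the time scales having that spectrum. In particular, a convergent sequence and a Cantor set of positive dimension can have the same endpoints and the same eigenvalues. An interval, by contrast, is determined up to translation by its spectrum.
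\end{abstract}

\maketitle

\section{Introduction}

Hilger's calculus \cite{Hilger,BP} allows one to write a differential equation on any closed set $\T$ of real numbers, called a time scale. Sturm--Liouville theory in this setting goes back to Agarwal, Bohner and Wong \cite{ABW}. Ferreira and Torres \cite{FT} proved a multiplier rule for isoperimetric problems on time scales and showed that Sturm--Liouville eigenvalues appear as Lagrange multipliers. The simplest instance is the problem of extremizing
\begin{equation}\label{eq:iso}
J(y)=\int_a^b (y^\Delta)^2\,\Delta t
\quad\text{subject to}\quad
I(y)=\int_a^b (y^\sigma)^2\,\Delta t=1,\quad y(a)=y(b)=0,
\end{equation}
whose multipliers are the eigenvalues $\lambda_1<\lambda_2<\cdots$ of
\begin{equation}\label{eq:SL}
y^{\Delta^2}(t)+\lambda y^\sigma(t)=0,\qquad y(a)=y(b)=0.
\end{equation}
The only datum here is the set $\T$. One is thus led to ask which sequences occur and, following Kac \cite{Kac}, whether one can hear the shape of a time scale.

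The inverse spectral theory on time scales has concentrated on recovering a potential. It includes a theorem of Ambarzumyan type \cite{Ozkan}, and uniqueness theorems on time scales of special structure, such as finite unions of intervals and points \cite{Yurko,BKY,Kuz}. On the geometric side, Amster, De N\'apoli and Pinasco \cite{ADP} estimated the growth of the eigenvalues in terms of the Minkowski dimension of $\T$. We know of no earlier construction of infinite, nowhere dense time scales with a prescribed spectrum.

Two neighboring problems are well understood. Problem \eqref{eq:SL} describes a Krein string \cite{KK,ET}, and a general string is far from being determined by one spectrum, because its norming constants can be varied. On a time scale this freedom is lost: each gap carries a mass equal to its own length, so there is essentially one parameter per eigenvalue. For Laplacians on open sets with fractal boundary, it is known that the Hausdorff dimension does not govern the spectrum \cite{BC,LP}. On the line one may simply permute the components of the open set, since they do not interact. The gaps of a time scale do interact. Already $\T=\{0,t,1\}$ has the eigenvalue $1/(t^2(1-t))$, which changes when two unequal gaps are exchanged.

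Our main result (Theorem~\ref{thm:main}) applies to every positive sequence for which $\lambda_n/n^{p_0}$ is nondecreasing, where $p_0$ is a large absolute constant. Such a sequence is the spectrum of a time scale of \emph{every} infinite, nowhere dense, compact order type. If the order type is uncountable, the Hausdorff dimension can be prescribed as well, anywhere between $0$ and $\liminf 2\log n/\log\lambda_n$. No other order types or dimensions are possible. For these spectra, the eigenvalues do not even reveal whether \eqref{eq:SL} is a difference equation.

The difficulty is one of small divisors. Positive dimension forces $\lambda_{n+1}/\lambda_n$ to come arbitrarily close to $1$, while the interaction between gaps does not tend to zero. We borrow from Craig \cite{Craig} and P\"oschel \cite{Poschel}, who prescribed the point spectrum of discrete Schr\"odinger operators, the idea of keeping close eigenvalues far apart in space. In place of their iteration we use a continuity method for a finite problem, related to the multiplicative inverse eigenvalue problem \cite{Friedland}, together with a localization estimate that does not depend on the number of gaps.

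Section~\ref{sec:prel} collects the tools. In Section~\ref{sec:main} we state and prove Theorem~\ref{thm:main}, and then show that intervals can be heard (Theorem~\ref{thm:interval}).

\section{The eigenvalue problem and preliminaries}\label{sec:prel}

We use the notation of \cite{BP} for the forward jump $\sigma$, the graininess $\mu$, and the delta derivative and integral. All time scales are compact, with \emph{endpoints} $a=\min\T<b=\max\T$, and $[a,b]$ denotes a real interval. The \emph{gaps} of $\T$ are the components of $[a,b]\setminus\T$, ordered from left to right. Two compact sets have the same \emph{order type} if there is an increasing bijection between them. Such a bijection is a homeomorphism.

\begin{lemma}\label{lem:order}
The order type of a nonempty, nowhere dense compact set $K\subset\mathbb{R}$ is determined by the ordered set of its gaps. If $K$ is uncountable, this ordered set contains a copy of every countable linear order.
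\end{lemma}

\begin{proof}
Send $t\in K$ to the set of gaps to its left. This map is strictly increasing, since any two points are separated by a gap. Every initial segment of gaps is attained, at the supremum of their right ends, or at $\min K$ if the segment is empty. This proves the first claim.

An interval containing uncountably many points of $K$ contains two two-sided condensation points of $K$ in its interior. Hence it contains a gap with uncountably many of these points on each side. Iterating, we obtain a set of gaps ordered like the dyadic rationals, into which every countable order embeds.
\end{proof}

For $t\in[a,b]$ let $\lceil t\rceil=\min\{s\in\T:s\ge t\}$. If $y$ is extended affinely across the gaps, the functionals in \eqref{eq:iso} become
\[
J(y)=\int_a^b y'(t)^2\,dt,\qquad I(y)=\int_a^b y(\lceil t\rceil)^2\,dt .
\]
We use these formulas on all of $H_0^1(a,b)$, with the norm $J^{1/2}$. Then $I$ is the quadratic form of a compact nonnegative operator $G_\T$. The equation $y=\lambda G_\T y$ means that $-y''=\lambda y\,dm$ on $(a,b)$, where $m$ is the image of Lebesgue measure under $t\mapsto\lceil t\rceil$. Equivalently, $y$ is affine on the gaps and
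\[
y^\Delta(t)=y^\Delta(a)-\lambda\int_a^t y^\sigma\,\Delta s
\qquad (t\in\T,\ t<b),
\]
which is \eqref{eq:SL} in integrated form. So the nonzero eigenvalues of $G_\T$ are the numbers $1/\lambda_n$, and the min-max principle applies. They are simple, and they are finite in number exactly when $\T$ is finite. We call $(\lambda_n)$ the \emph{spectrum} of $\T$ and $k_n=\sqrt{\lambda_n}$ its \emph{frequencies}. We put $\lambda_n=\infty$ if there is no $n$th eigenvalue.

\begin{lemma}\label{lem:cont}
Suppose that $\T_N$ and $\T$ have the same endpoints and that $\lceil t\rceil_{\T_N}\to\lceil t\rceil_\T$ for almost every $t$. Then $\lambda_n(\T_N)\to\lambda_n(\T)$ for each $n$. If the limit is finite, the normalized eigenfunctions converge in $H_0^1$, up to sign.
\end{lemma}

\begin{proof}
Since $|y(t)-y(s)|^2\le|t-s|J(y)$, we have
\[
|I_{\T_N}(y)-I_\T(y)|\le 2(b-a)^{1/2}J(y)\int_a^b\bigl|\lceil t\rceil_{\T_N}-\lceil t\rceil_\T\bigr|^{1/2}dt .
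\]
Thus $G_{\T_N}\to G_\T$ in norm.
\end{proof}

\begin{lemma}\label{lem:dim}
If $\T$ is infinite, then $\dim_H\T\le\liminf_{n\to\infty}\log n/\log k_n$.
\end{lemma}

\begin{proof}
Suppose that $\T$ contains points $t_0<\dots<t_{3n}$ at mutual distances at least $\varepsilon$. For $0\le j<n$, take the trapezoidal function supported on $[t_{3j},t_{3j+3}]$ and equal to $1$ on $[t_{3j+1},t_{3j+2}]$. These functions are orthogonal for both forms, and each has $J\le2/\varepsilon$ and $I\ge\varepsilon$. Hence $k_n\le\sqrt2/\varepsilon$. Taking $\varepsilon=2/k_n$, we conclude that $\T$ is covered by $3n$ intervals of length $4/k_n$.
\end{proof}

Now let $\T$ be finite, with gaps labeled $0,\dots,N$ in an arbitrary way. Denote by $\mu_i$ the length of gap $i$, and by $i_-$ and $i_+$ its left and right neighbors. For an eigenfunction of frequency $k$, let $y_i$ be its value at the right end of gap $i$, and let $kv_i$ be its slope on that gap. Then \eqref{eq:SL} reads
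\begin{equation}\label{eq:system}
y_i-y_{i_-}=k\mu_iv_i,\qquad v_i-v_{i_+}=k\mu_iy_i .
\end{equation}
For the leftmost gap, $y_{i_-}=0$. For the rightmost gap, $y_i=0$ and the second equation is omitted.

List the pairs $(\sqrt{\mu_i}\,v_i,\sqrt{\mu_i}\,y_i)$ from left to right and drop the final zero. By \eqref{eq:system}, the resulting vector in $\mathbb{R}^{2N+1}$ is an eigenvector, with eigenvalue $k$, of a symmetric tridiagonal matrix $A$ with zero diagonal. The entry of $A$ joining the two coordinates of gap $i$ is $1/\mu_i$, and the entry joining gap $i$ to gap $i_+$ is $-(\mu_i\mu_{i_+})^{-1/2}$.

The eigenvalues of $A$ are $k_1,\dots,k_N$, together with $k_{-n}=-k_n$ (change the sign of $y$) and $k_0=0$ (take $y=0$ and $v$ constant). Let $\psi_n$ be corresponding unit eigenvectors. Since $\psi_n\perp\psi_{-n}$, for $n\ge1$ we have
\begin{equation}\label{eq:half}
\sum_i\mu_iv_i^2=\sum_i\mu_iy_i^2=\tfrac12 .
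\end{equation}
The \emph{mass} of $\psi_n$ on a set of coordinates is the sum of the squares of those coordinates. We write $E_n(i)=\mu_i(v_i^2+y_i^2)$ for its mass on gap $i$. In particular, $E_0(i)=\mu_i/(b-a)$. If $i$ is not the rightmost gap, the \emph{cut} at $i$ divides the list of coordinates between the two that belong to $i$.

\begin{lemma}\label{lem:finite}
Let $1\le n\le N$ and $k=k_n$.
\begin{enumerate}
\item[(i)] $\partial\log k_n/\partial\log\mu_i=-E_n(i)$.
\item[(ii)] The vector $\psi_n$ satisfies $y_i^2\le2k$ for every $i$. It satisfies $v_i^2\le2k$ whenever the left end of gap $i$ is at distance at least $1/k$ from $b$.
\item[(iii)] Put $\delta_m=|k_m/k_n-1|$ and $R=\{m\ne n:\delta_m<1/2\}$. If $\tau$ is the mass of $\psi_n$ on one side of the cut at $i$, then
\begin{equation}\label{eq:cut}
\tau(1-\tau)\le\frac{E_n(i)\,\Gamma(i)}{(k\mu_i)^2},
\qquad\text{where}\quad
\Gamma(i)=8+\sum_{m\in R}\frac{E_m(i)}{\delta_m^2}.
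\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $\Pi_i$ projects onto the coordinates of gap $i$, then $\partial A/\partial\log\mu_i=-\frac12(\Pi_iA+A\Pi_i)$. Apply first-order perturbation theory.

(ii) Let $t$ be the right end of gap $i$, and consider the gaps $l$ whose right ends lie in $[t-1/k,t]$. By \eqref{eq:system}, \eqref{eq:half} and the Cauchy--Schwarz inequality, $|y_i-y_l|\le\sqrt{k/2}$. If $t-a\ge1/k$, these gaps have total length at least $1/k$, so one of them has $y_l^2\le k/2$. If $t-a<1/k$, compare $y_i$ with $y(a)=0$ instead. For $v_i$, argue in the same way towards the right, using left ends and the second equation in \eqref{eq:system}.

(iii) Let $Q$ project onto the chosen side. Since $\|Q\psi_n\|^2=\langle Q\psi_n,\psi_n\rangle=\tau$, Parseval's identity gives
\[
\tau-\tau^2=\sum_{m\ne n}\langle Q\psi_n,\psi_m\rangle^2
=\sum_{m\ne n}\frac{\langle(AQ-QA)\psi_n,\psi_m\rangle^2}{(k_m-k_n)^2},
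\]
where $-N\le m\le N$. The commutator involves only the two coordinates of gap $i$ and has norm $1/\mu_i$. So each numerator is at most $E_n(i)E_m(i)/\mu_i^2$. For the terms with $m\notin R$, use $\sum_mE_m(i)=2$.
\end{proof}

\section{Main results}\label{sec:main}

The main theorem is stated in \S\ref{sub:state}. In \S\ref{sub:finite} we solve the inverse problem when the gaps are suitably ordered, and in \S\ref{sub:label} we show that every order type can be put in that form. The proof is completed in \S\ref{sub:proof}. Intervals are treated in \S\ref{sub:interval}.

\subsection{Time scales with a prescribed spectrum}\label{sub:state}

\begin{theorem}\label{thm:main}
There are absolute constants $p_0>2$ and $C_0>0$ with the following property. Let $(\lambda_n)_{n\ge1}$ be a positive sequence such that $\lambda_n/n^{p_0}$ is nondecreasing, let $L\ge C_0/\sqrt{\lambda_1}$, and put
\[
d=\liminf_{n\to\infty}\frac{2\log n}{\log\lambda_n}.
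\]
For a compact set $K\subset\mathbb{R}$ and a real number $s$, the following are equivalent.
\begin{enumerate}
\item[(a)] There is a time scale with endpoints $0$ and $L$, with spectrum exactly $(\lambda_n)$, with the order type of $K$, and with Hausdorff dimension $s$.
\item[(b)] The set $K$ is infinite and nowhere dense, $0\le s\le d$, and $s=0$ if $K$ is countable.
\end{enumerate}
\end{theorem}

\begin{example}
Let $p\ge p_0$. Then $(n^p)$ is the spectrum of a monotone sequence together with its limit. It is also the spectrum of a Cantor set of any prescribed Hausdorff dimension in $[0,2/p]$. All these time scales can be given the same endpoints.
\end{example}

\begin{example}
Consider the time scale $\{0\}\cup\{q^j:j\ge0\}$ of the $q$-calculus, with $0<q\le1/2$. Functions vanishing at $q,\dots,q^{n-1}$ satisfy $I\le q^{2n}J$. Functions that are affine on the gaps and vanish at all points of the time scale other than $q,\dots,q^n$ satisfy $J\le16q^{-2n}I$. Hence $q^{-2n}\le\lambda_n\le16q^{-2n}$. If $q^{-2}\ge2^{p_0+4}$, Theorem~\ref{thm:main} shows that time scales of all infinite, nowhere dense order types share this spectrum.
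\end{example}

\subsection{The finite inverse problem}\label{sub:finite}

Let $\prec$ be a linear order on the \emph{labels} $0,1,2,\dots$. The words left, right and between will refer to $\prec$, and the words smaller and least to the usual order. A \emph{segment} is a set of labels that is convex for $\prec$. For $m<n$, let $D(m,n)$ be the number of labels $i\le n$ lying between $m$ and $n$, both included.

\begin{definition}
Let $0<c\le1$. The order is \emph{$c$-spread} if
\begin{equation}\label{eq:spread}
D(m,n)\ge\frac{cn}{n-m}\qquad\text{for all }1\le m<n.
\end{equation}
\end{definition}

Fix a $c$-spread order and a length $L$. We shall choose $\eta>0$ small, depending only on $c$. We then put $\beta=(1-c/2)^{-1}$ and choose $P\ge2$ so large that
\begin{equation}\label{eq:P}
\sum_{r\ge1}2^r\beta^{-Pr}\le\eta .
\end{equation}
In this subsection, the constants $C$ and those implied by $O(\cdot)$ depend only on $c$.

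A gap lying between two much longer gaps produces a frequency close to the reciprocal of its length. A gap added at the right end behaves differently, so we distinguish two cases. A label $n\ge1$ is a \emph{record} if it lies to the right of all smaller labels, and is \emph{ordinary} otherwise. Let $\nu_1<\nu_2<\cdots$ be the records, if there are any, and put $\nu_0=0$ and $\eta_j=2^{-j}\eta$. Given positive numbers $k_1,k_2,\dots$, define the \emph{model lengths}
\[
\ell_0=L,\qquad \ell_n=\frac1{k_n}\quad(n\text{ ordinary}),\qquad
\ell_{\nu_j}=\frac{1}{k_{\nu_j}^2\,\ell_{\nu_{j-1}}}\quad(j\ge1).
\]

\begin{definition}
A finite or infinite positive sequence $k_1,k_2,\dots$ is \emph{admissible} if
\begin{enumerate}
\item[(A1)] $k_n/n^P$ is strictly increasing and $\eta k_1L>2$;
\item[(A2)] every record $\nu_j$ satisfies
\[
\eta_j\,k_{\nu_j}\ell_{\nu_{j-1}}>1
\qquad\text{and}\qquad
\sum_{i\succ\nu_{j-1},\ i\ne\nu_j}\ell_i<\eta_j\,\ell_{\nu_j}.
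\]
\end{enumerate}
For a sequence of length $N$, only the labels $0,\dots,N$ are considered.
\end{definition}

For an admissible sequence, $\ell_{\nu_j}<\eta_j/k_{\nu_j}$. Hence $\ell_n\le1/k_n$ for all $n\ge1$.

\begin{lemma}\label{lem:segment}
For an admissible sequence, every segment $W$ with least label $m$ satisfies $\sum_{i\in W\setminus\{m\}}\ell_i\le\eta\ell_m$.
\end{lemma}

\begin{proof}
If $m=0$, use $\sum_{n\ge1}1/k_n<2/k_1<\eta L$. If $m=\nu_j$ is a record, then $W$ lies to the right of $\nu_{j-1}$, and (A2) applies.

For any $m\ge1$, we claim that all other labels $n\in W$ satisfy $n\ge\beta m$. Let $m'$ be the neighbor of $n$ in $\{0,\dots,n\}$ on the side of $m$. Then $m'\in W$ and $D(m',n)=2$, so \eqref{eq:spread} gives $m\le m'\le n/\beta$.

Now remove $m$ from $W$, remove the least labels of the at most two remaining segments, and so on. In the $r$th round after the removal of $m$ we remove at most $2^r$ labels, each at least $\beta^rm$. By (A1) and \eqref{eq:P}, the sum in question is at most $\eta/k_m$. This settles the case of ordinary $m$.
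\end{proof}

Consider now an admissible sequence of length $N$. For $1\le n\le N$, give label $i$ the \emph{weight} $\min(1,k_n\ell_i)$. Place intervals of these lengths end to end in the order $\prec$, and let $z_n(i)$ be the midpoint of interval $i$, with the origin chosen so that $z_n(n)=0$. The \emph{home} of an ordinary label $n$ consists of the two coordinates of gap $n$. The home of a record $\nu_j$ consists of the $y$-coordinate of gap $\nu_{j-1}$ and the $v$-coordinate of gap $\nu_j$.

\begin{definition}
A \emph{localized realization} of $(k_1,\dots,k_N)$ is a finite time scale with endpoints $0$ and $L$, with gaps $0,\dots,N$ in the order $\prec$, and with frequencies $k_1,\dots,k_N$, such that for $0\le i\le N$ and $1\le n\le N$:
\begin{enumerate}
\item[(L1)] $\ell_i/2\le\mu_i\le2\ell_i$;
\item[(L2)] $\psi_n$ has mass at least $1/2$ on the home of $n$;
\item[(L3)] $E_n(i)\le16\cdot2^{-|z_n(i)|}$.
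\end{enumerate}
\end{definition}

The central step is that these conditions improve themselves, uniformly in $N$.

\begin{lemma}\label{lem:improve}
If $\eta$ is small enough in terms of $c$, then every localized realization of an admissible sequence satisfies {\rm(L1)--(L3)} with strict inequalities, and its matrix $(E_n(i))_{0\le n,i\le N}$ is invertible.
\end{lemma}

\begin{proof}
Fix $n\ge1$. Write $k=k_n$ and $z=z_n$, and use the notation of Lemma~\ref{lem:finite}(iii). Call a label $i$ a \emph{wall} if $k\ell_i\ge1/\eta$. By Lemma~\ref{lem:segment}, a segment without walls has total weight at most $2$. Consequently,
\begin{equation}\label{eq:walls}
|z(i)|\le3r+3\quad\text{if exactly $r$ walls lie strictly between $n$ and $i$.}
\end{equation}

\emph{Step 1: close frequencies are far apart.} Let $m<m'$ belong to $R\cup\{n\}$. By (A1) and (A2), every label $i\le m'$, except possibly the last record among them, has $\ell_i\ge1/k_{m'}$, and so has weight at least $2/3$. Therefore
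\[
|z(m)-z(m')|\ge\tfrac13\bigl(D(m,m')-1\bigr)\ge\tfrac16D(m,m').
\]
Also $\delta_m+\delta_{m'}\ge\frac12(1-k_m/k_{m'})\ge\frac12(1-m/m')$. With \eqref{eq:spread}, this yields
\[
|z(m)-z(m')|\ge\frac{c}{12(\delta_m+\delta_{m'})}.
\]
Since $z(n)=\delta_n=0$, at most $C2^{-j}X$ labels $m\in R$ satisfy both $\delta_m\le2^{-j}$ and $|z(m)|\le X$. Summing over dyadic ranges of $\delta_m$, we get
\begin{equation}\label{eq:divisors}
\sum_{m\in R,\ |z(m)|\le X}\delta_m^{-1/2}\le CX\qquad(X>0).
\end{equation}

\emph{Step 2: the divisors are bounded on average.} Let $w_1,\dots,w_r$ be the first $r$ walls on one side of $n$, and assume that none is the rightmost gap. For $m\in R$ we have $k_m\ge k/2$, so $|z_m(i)|\ge\frac12|z(i)-z(m)|$. By (L3) and the subadditivity of the fourth root,
\[
\Gamma(w_l)^{1/4}\le2+2\sum_{m\in R}\delta_m^{-1/2}\,2^{-|z(w_l)-z(m)|/8}.
\]
The points $z(w_l)$ are at mutual distances at least $1$, and they lie in $[-3r,3r]$ by \eqref{eq:walls}. Hence
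\[
\sum_{l=1}^r2^{-|z(w_l)-z(m)|/8}\le C\,2^{-\max(0,\,|z(m)|-3r)/8}.
\]
Using \eqref{eq:divisors}, we find
\[
\sum_{l=1}^r\Gamma(w_l)^{1/4}\le2r+C\sum_{j\ge0}2^{-j/8}(3r+j+1)\le Cr .
\]
The inequality of arithmetic and geometric means now gives
\begin{equation}\label{eq:product}
\Gamma(w_1)\cdots\Gamma(w_r)\le C^r .
\end{equation}

\emph{Step 3: decay.} Let $\tau_l$ be the mass of $\psi_n$ beyond the cut at $w_l$, as seen from $n$, and put $\tau_0=1$. The home of $n$ is on the near side of every such cut. For a record $n=\nu_j$ this holds because, by (A2), the first wall on the left is $\nu_{j-1}$ and there are no walls on the right. Thus $1-\tau_l\ge1/2$. Moreover $E_n(w_l)\le\tau_{l-1}$. From \eqref{eq:cut} and (L1) we obtain
\begin{equation}\label{eq:recursion}
\tau_l\le\frac{8\,\Gamma(w_l)}{(k\ell_{w_l})^2}\,\tau_{l-1}.
\end{equation}
By \eqref{eq:product}, $\tau_r\le(C\eta^2)^r\le8^{-r}$ when $\eta$ is small. If exactly $r\ge0$ walls lie strictly between $n$ and $i$, then \eqref{eq:walls} gives
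\[
E_n(i)\le\tau_r\le8\cdot2^{-|z(i)|}.
\]
So (L3) is strict.

\emph{Step 4: ordinary labels.} Suppose that $n$ is ordinary. Let $w$ and $w'$ be the nearest smaller labels on its left and on its right. The label $w'$ exists. If $w$ does not, the condition $y(a)=0$ takes its place in what follows.

By Lemma~\ref{lem:segment}, $w$ and $w'$ are the first walls, and the gaps strictly between them, other than $n$, have total length at most $2\eta/k$. Both bounds in Lemma~\ref{lem:finite}(ii) hold for all $i\preceq w'$. So these short gaps carry mass $O(\eta)$, and \eqref{eq:system} gives
\[
|y_w|\le\frac{2\sqrt{2k}}{k\mu_w},\qquad |v_{w'}|\le\frac{2\sqrt{2k}}{k\mu_{w'}}.
\]
Hence $\mu_wy_w^2$ and $\mu_{w'}v_{w'}^2$ are $O(\eta)$. All remaining coordinates outside gap $n$ lie beyond a cut at $w$ or $w'$, and have mass $O(\eta^2)$ by Step~3. Therefore
\begin{equation}\label{eq:ordinary}
E_n(n)=1+O(\eta).
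\end{equation}

Summing \eqref{eq:system} over the short gaps shows that $y_{n_-}$ and $v_{n_+}$ are $O(\eta\sqrt k)$. With $x=k\mu_n\in[1/2,2]$, it follows that
\[
y_n=xv_n+O(\eta\sqrt k),\qquad v_n=xy_n+O(\eta\sqrt k).
\]
Thus $(1-x^2)y_n$ and $(1-x^2)v_n$ are $O(\eta\sqrt k)$. Since $y_n^2+v_n^2\ge k/4$, we conclude that $\mu_n/\ell_n=x=1+O(\eta)$.

\emph{Step 5: records.} Suppose that $n=\nu_j$, and put $w=\nu_{j-1}$. By (A2), \eqref{eq:product} and \eqref{eq:recursion}, the mass to the left of the cut at $w$ is $O(\eta_j^2)$. As $\mu_w\ge1/k$, this gives $v_w=O(\eta_j\sqrt k)$.

The set $W$ of gaps to the right of $w$ has total length $\mu_n(1+O(\eta_j))=O(\eta_j/k)$. Since $y_i^2\le2k$, the $y$-coordinates in $W$ carry mass $O(\eta_j)$, and the oscillation of $v$ on $W$ is $O(\eta_j\sqrt k)$. By \eqref{eq:half},
\[
\mu_wy_w^2=\tfrac12+O(\eta_j),\qquad \sum_{i\in W}\mu_iv_i^2=\tfrac12+O(\eta_j).
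\]
The second relation forces $\max_W|v_i|\ge\sqrt k$. Hence $v_i=v_n(1+O(\eta_j))$ on $W$, and $\mu_nv_n^2=\frac12+O(\eta_j)$. The home of $n$ thus has mass $1+O(\eta_j)$, and
\begin{equation}\label{eq:record}
E_n(w)=\tfrac12+O(\eta_j),\qquad E_n(n)=\tfrac12+O(\eta_j).
\end{equation}
Finally, $k\mu_wy_w=v_w-v_{w_+}=-v_n(1+O(\eta_j))$. Squaring, we obtain
\begin{equation}\label{eq:pair}
\frac{\mu_w}{\ell_w}\cdot\frac{\mu_n}{\ell_n}=k^2\mu_w\mu_n=1+O(\eta_j).
\end{equation}

\emph{Step 6: conclusion.} Steps 4 and 5 show that (L2) is strict. By Lemma~\ref{lem:segment}, $E_0(0)=\mu_0/L=1+O(\eta)$. Since $\sum_j\eta_j\le\eta$, repeated use of \eqref{eq:pair} gives $\mu_{\nu_j}/\ell_{\nu_j}=1+O(\eta)$ for all $j$. Together with Step~4, this shows that (L1) is strict.

Suppose that $\sum_iE_n(i)\xi_i=0$ for $0\le n\le N$, with $\max|\xi_i|=1$. Each row of the matrix is nonnegative and has sum $1$. So $\xi_0=O(\eta)$, and \eqref{eq:ordinary} gives $\xi_n=O(\eta)$ for ordinary $n$. By \eqref{eq:record}, $\xi_{\nu_j}+\xi_{\nu_{j-1}}=O(\eta_j)$. Thus every $\xi_i$ is $O(\eta)$, which is impossible for small $\eta$.
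\end{proof}

From now on $\eta$ is fixed as in Lemma~\ref{lem:improve}.

\begin{lemma}\label{lem:realize}
Every finite admissible sequence has a localized realization.
\end{lemma}

\begin{proof}
Let $\mathcal A_N$ be the set of admissible sequences of length $N$, and let $\mathcal R_N$ be the subset of those having a localized realization. Each $\log\ell_i$ is an affine function of the variables $\log k_n$. In these variables $\mathcal A_N$ is therefore open and convex.

The set $\mathcal R_N$ is closed in $\mathcal A_N$. Indeed, (L1) gives compactness, and all quantities in (L1)--(L3) depend continuously on the lengths $\mu_i$. It is also open. By Lemma~\ref{lem:finite}(i), the Jacobian matrix of
\[
(\mu_0,\dots,\mu_N)\mapsto\Bigl(\sum_i\mu_i,\ k_1,\dots,k_N\Bigr)
\]
in logarithmic coordinates is $(E_n(i))$, up to the signs of its rows. So Lemma~\ref{lem:improve} and the inverse function theorem apply.

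It remains to show, by induction, that $\mathcal R_N$ is not empty. Start from a localized realization with gaps $0,\dots,N-1$, which is $\{0,L\}$ if $N=1$. Insert gap $N$ at its place with length $\varepsilon$, shorten gap $0$ by $\varepsilon$, and let $\varepsilon\to0$. By Lemma~\ref{lem:cont}, the first $N-1$ frequencies and eigenfunctions converge to the old ones. Their masses on the old coordinates converge too, and their masses on the two new coordinates tend to zero.

If $N$ is ordinary, then $\varepsilon A$ tends to a matrix whose only nonzero entries are two $1$'s joining the home coordinates of $N$. If $N=\nu_j$, the same is true of $-(\varepsilon\mu_{\nu_{j-1}})^{1/2}A$. In both cases $k_N\to\infty$, and the mass of $\psi_N$ on its home tends to $1$. Moreover, $\varepsilon/\ell_N$ tends to $1$ in the first case, and to the old value of $\ell_{\nu_{j-1}}/\mu_{\nu_{j-1}}\in(1/2,2)$ in the second.

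The new frequencies are admissible for small $\varepsilon$, because the old inequalities are strict, $k_N\to\infty$ and $\ell_N\to0$. The old instances of (L1)--(L3) persist by Lemma~\ref{lem:improve}, and we have just checked the new instances of (L1) and (L2). In a new instance of (L3), either $|z_n(i)|\le1$, or else $E_n(i)\to0$ while $|z_n(i)|\le N+1$. So the new time scale is a localized realization of its frequencies.
\end{proof}

\subsection{Labeling the gaps}\label{sub:label}

In this subsection the constants $C$, and those implied by $\gtrsim$ and $\asymp$, are absolute. We begin with two basic orders.

\begin{lemma}\label{lem:lattice}
For each $\theta\in\{0,1/2\}$ there are distinct points $x_1,x_2,\dots$ in $(-1,1)$ such that the order $\prec_\theta$ which they induce on the positive integers satisfies $D(r,r')\gtrsim r'/(r'-r)$ for $r<r'$. In addition:
\begin{enumerate}
\item[(i)] if $\theta=0$, every open subinterval of $(-1,1)$ of length at least $C/r$ contains one of $x_1,\dots,x_r$;
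\item[(ii)] if $\theta=1/2$, there are $\gtrsim r$ labels $i\le r$ on each side of $r$, counting $r$ itself.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the classical lattice $\{(u+v\sqrt2,\,u-v\sqrt2):u,v\in\mathbb Z\}$. Its nonzero points $(x,h)$ satisfy $|xh|\ge1$, and it is invariant under the diagonal map with entries $(1+\sqrt2)^{\pm2}$. By the first property, a rectangle of area $X$ with sides parallel to the axes contains at most $X+1$ lattice points. By the second, its interior contains at least $\lfloor X/C\rfloor$ of them, since a rectangle of area $C$ can be mapped to one of bounded eccentricity.

Put $\omega(h)=\min(1,h^{-\theta})$ and $\Omega=\{(x,h):h>0,\ |x|<\omega(h)\}$. List the lattice points $(x_r,h_r)$ of $\Omega$ by increasing height. Then $h_r>1$, and counting in dyadic rectangles gives $r\asymp h_r^{1-\theta}$.

The bound on $D(r,r')$ is trivial if $r<r'/2$, so let $r'/2\le r<r'$. Put $\omega=\omega(h_{r'})$. The rectangle $(-\omega,\omega)\times(h_r,h_{r'})$ lies in $\Omega$ and contains fewer than $r'-r$ lattice points. Hence
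\[
|x_r-x_{r'}|\ge\frac1{h_{r'}-h_r}\gtrsim\frac{\omega}{r'-r}.
\]
The rectangle of height $h_r$ standing on the interval between $x_r$ and $x_{r'}$ lies in $\Omega$, and its area is $\gtrsim r'/(r'-r)$. This proves the bound.

For (i), use the rectangle of height $h_r$ standing on the given interval. For (ii), we may assume that $h_r\ge4$. With $\omega=h_r^{-1/2}$, the rectangle $(\omega,2\omega)\times(0,h_r/4)$ and its mirror image lie in $\Omega$, on opposite sides of $x_r$, and have area $\asymp r$.
\end{proof}

Let $0\le\alpha\le1$. If $\alpha=0$, put $S=\emptyset$. Otherwise put $S=\{u_1<u_2<\cdots\}$, where
\[
u_r=4\lfloor r^{1/\alpha}\rfloor\cdot8^{\lfloor\sqrt{\log r}\rfloor}.
\]
The labels in $S$ will carry the Hausdorff dimension. We say that a set of labels $n_1<n_2<\cdots$ is \emph{ordered by $\prec_\theta$} if $n_r\prec n_{r'}$ exactly when $r\prec_\theta r'$.

\begin{lemma}\label{lem:label}
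There is an absolute constant $c$ such that the following holds, with $\eta$ and $P$ determined by $c$ as above. Let $(k_n)_{n\ge1}$ and $L$ satisfy {\rm(A1)}. Let $K$ be an infinite, nowhere dense compact set, which is uncountable if $\alpha>0$. Then the gaps of $K$ can be labeled bijectively by $0,1,2,\dots$ so that:
\begin{enumerate}
\item[(i)] the induced order is $c$-spread, and $(k_n)$ is admissible for it;
\item[(ii)] the labels in $S$ are ordinary and are ordered by $\prec_0$;
\item[(iii)] apart from a set having $O(\log N)$ elements up to $N$, the labels outside $S$ belong to one monotone sequence of gaps.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: a partition of the labels.} Call a positive multiple $t$ of $4$ \emph{quiet} if $S\cap(t/2,2t)=\emptyset$. There are arbitrarily large quiet numbers: if $S\ne\emptyset$, take $t=2u_r$ with $u_{r+1}\ge8u_r$. Choose a sequence
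\begin{equation}\label{eq:times}
1<f_1<e_2<U_1<f_2<e_3<U_2<\cdots,
\end{equation}
with all terms after the first quiet, so sparse that consecutive terms $t<t^+$ satisfy
\begin{equation}\label{eq:sparse}
t^+\ge10t^2,\qquad \sum_{i\ge t^+}\frac1{k_i}<\frac{2^{-t-1}\eta}{k_t^2L}.
\end{equation}
Put $e_1=0$, and call the labels $e_j$ and $f_j$ \emph{single}. There are $O(\log N)$ of them up to $N$.

We divide the labels that are neither single nor in $S$ into finite blocks $B_1,B_2,\dots$. Put $T_1=1$ and $T_{j+1}=3U_j^2$. The \emph{early part} of $B_{j+1}$ consists of the numbers
\[
4\lfloor U_j\sqrt r\rfloor+2,\qquad1\le r\le U_j^2/4 .
\]
They lie in $(4U_j,T_{j+1})$, and they are distinct because $U_j/(2\sqrt r)\ge1$. The block $B_1$ has no early part. The \emph{main part} of $B_j$ consists of all remaining integers in $[T_j,T_{j+1})$. It includes all the odd ones. Hence, if the $r$th element $n$ of a block lies in its main part, or is the last element of its early part, then
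\begin{equation}\label{eq:rank}
r\ge n/12 .
\end{equation}

If $n_1<n_2<\cdots$ enumerates $S$ or a block, then $n_{r+1}/n_r\ge1+1/(12r)$. For $S$, this follows from $\lfloor(r+1)^{1/\alpha}\rfloor-\lfloor r^{1/\alpha}\rfloor\ge r^{1/\alpha-1}/2$. Within the early part of $B_{j+1}$, it follows from $n_{r+1}-n_r\ge U_j/\sqrt{2r}$ and $n_r\le6U_j\sqrt r$. In the other cases it follows from \eqref{eq:rank}. So $n_r/r^{1/12}$ is nondecreasing, and
\begin{equation}\label{eq:regular}
\frac{n_{r'}-n_r}{n_{r'}}\ge\frac{r'-r}{12r'}\qquad(r<r').
\end{equation}

\emph{Step 2: placing the labels.} If $\alpha=0$, choose any strictly monotone sequence $(g_i)$ of gaps of $K$. If $\alpha>0$, use Lemma~\ref{lem:order} to place the labels of $S$, ordered by $\prec_0$, and to find an increasing sequence $(g_i)$ of gaps to the right of all of them.

Enumerate the gaps not used for $S$. For $j=1,2,\dots$, proceed as follows. Give the label $f_j$ to the first unused gap of the enumeration. Then choose $|B_j|+1$ consecutive terms of $(g_i)$, later than those chosen before, and so late that the segment they span contains no gap used so far. Give the label $e_j$ to the rightmost of them. Give the labels of $B_j$, ordered by $\prec_{1/2}$, to the others. Every gap receives exactly one label, and (iii) holds.

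\emph{Step 3: the order is spread.} We verify \eqref{eq:spread}, which is trivial unless $m<n<2m$. If $m$ and $n$ are both in $S$, or in the same block, use Lemma~\ref{lem:lattice} and \eqref{eq:regular}. In the other cases we show that $D(m,n)\gtrsim n$.

Suppose that one of the two labels is in the main part of $B_j$. Then the other is in $S$, is in another block, or is one of $f_j$ and $e_{j+1}$. By construction it lies outside the segment spanned by $B_j$. Lemma~\ref{lem:lattice}(ii) and \eqref{eq:rank} give $D(m,n)\gtrsim n$.

Suppose that neither label is in a main part. A positive single label differs by a factor of at least $2$ from the other single labels, from $S$, and from all early parts. Different early parts are separated in the same way. So one of the labels is in $S$, and the other, say $n'$, is in the early part of some $B_{j+1}$. All of $B_j$ lies between them, and it contains the odd integers in $[T_j,n')$. Since $n'>4T_j$, again $D(m,n)\gtrsim n$. Thus \eqref{eq:spread} holds with an absolute $c$, which does not depend on the choices in \eqref{eq:times}.

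\emph{Step 4: admissibility.} The label $0$ lies to the right of $S$. The label $e_j$ is smaller than all labels of $B_j$ and lies to their right. Hence only single labels can be records, and (ii) follows.

We prove the first inequality in (A2) by induction on $j$. Let $t$ be the term preceding $\nu_j$ in \eqref{eq:times}. Then $\nu_{j-1}\le t$ and $j\le t+1$. By induction, the model lengths of the labels smaller than $\nu_j$ are at most $L$. So $\ell_{\nu_{j-1}}\ge1/(k_t^2L)$, and \eqref{eq:sparse} gives $1/k_{\nu_j}<\eta_j\ell_{\nu_{j-1}}$. In particular, $\ell_i\le1/k_i$ for all $i\ge1$.

For the second inequality, let $t=\nu_j$, and let $l$ be such that $t\in\{f_l,e_{l+1}\}$. The label $\nu_{j-1}$ is the rightmost of the labels smaller than $t$, which include $e_1,\dots,e_l$. It therefore lies to the right of $S,B_1,\dots,B_l$. So every label $i\succ\nu_{j-1}$ other than $t$ is at least $t^+$. Since $\ell_t\ge1/(k_t^2L)$ and $j\le t$, the inequality follows from \eqref{eq:sparse}.
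\end{proof}

\subsection{Order type and dimension}\label{sub:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $c$, $\eta$ and $P$ as in Lemma~\ref{lem:label}, and put $p_0=2P+2$ and $C_0=3/\eta$. Then $k_n=\sqrt{\lambda_n}$ satisfies (A1), and $d=\liminf\log n/\log k_n<1$.

Assume (a). The time scale is infinite, and $s\le d<1$ by Lemma~\ref{lem:dim}. So it contains no interval, and neither does $K$. Countable sets have dimension zero. This proves (b).

Assume (b). Put $\alpha=s/d$ if $s>0$ and $\alpha=0$ otherwise, and label the gaps of $K$ by Lemma~\ref{lem:label}. By Lemma~\ref{lem:realize}, each $(k_1,\dots,k_N)$ has a localized realization $\T_N$. Along a subsequence, the length of each gap $i$ converges to some $\mu_i\in[\ell_i/2,2\ell_i]$. Since $\sum\ell_i<\infty$, dominated convergence shows that $\sum\mu_i=L$ and that the left end of gap $i$ converges to $a_i=\sum_{l\prec i}\mu_l$. Define
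\[
\T=[0,L]\setminus\bigcup_{i\ge0}(a_i,a_i+\mu_i).
\]
This compact set has measure zero, and its gaps are ordered by $\prec$. By Lemma~\ref{lem:order} it has the order type of $K$. Along the subsequence, $\lceil t\rceil_{\T_N}\to\lceil t\rceil_\T$ for every $t$ in a gap of $\T$. By Lemma~\ref{lem:cont}, the $n$th eigenvalue of $\T$ is $\lambda_n$ for every $n$. It remains to show that $\dim_H\T=\alpha d$.

For the upper bound, remove the gaps $0,\dots,N$ from $[0,L]$. By Lemma~\ref{lem:segment}, each remaining component has length at most $4/k_N$. In $\T$, the monotone sequence of gaps in Lemma~\ref{lem:label}(iii) converges to a point $t_*$. A closed interval that avoids $t_*$ meets only finitely many gaps of that sequence. As $S$ has at most $N^\alpha$ elements up to $N$, such an interval meets at most $N^\alpha+O(\log N)$ of the components. For every $\gamma>\alpha d$,
\[
\liminf_{N\to\infty}\bigl(N^\alpha+O(\log N)\bigr)(4/k_N)^\gamma=0 .
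\]
Countably many such intervals cover $\T\setminus\{t_*\}$, so $\dim_H\T\le\alpha d$.

For the lower bound, let $0<\gamma<\alpha d$. Since $\log u_r/\log r\to1/\alpha$, we have $k_{u_r}=O(r^{1/\gamma})$. With the points $x_r$ of Lemma~\ref{lem:lattice} for $\theta=0$, define
\[
F(t)=\sup\bigl(\{-1\}\cup\{x_r:\text{gap $u_r$ lies to the left of $t$}\}\bigr),\qquad t\in\T .
\]
Suppose that $F(t')-F(t)\ge C/r$. By Lemma~\ref{lem:lattice}(i), one of the gaps $u_1,\dots,u_r$ lies between $t$ and $t'$. These labels are ordinary, so $t'-t\ge1/(2k_{u_r})$. Taking the least such $r$ shows that $F$ is H\"older continuous with exponent $\gamma$. The image of $F$ is compact and contains every $x_r$, so it is $[-1,1]$. Hence $\dim_H\T\ge\gamma$.
\end{proof}

\subsection{Intervals}\label{sub:interval}

For the classical spectrum the situation is the opposite one.

\begin{theorem}\label{thm:interval}
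If a compact time scale has spectrum $\lambda_n=(n\pi/l)^2$, $n\ge1$, with $l>0$, then it is an interval of length $l$.
\end{theorem}

\begin{proof}
Let $\varphi(t,\lambda)$ solve the equation in \eqref{eq:SL} with $\varphi(a,\lambda)=0$ and $\varphi^\Delta(a,\lambda)=1$. As for every string of finite length and mass \cite{KK}, we have
\[
\varphi(b,\lambda)=(b-a)\prod_n(1-\lambda/\lambda_n).
\]
For $k>0$, put $y=k\varphi(\cdot,-k^2)$ and $v(t)=1+k\int_a^ty^\sigma\Delta s$. These functions are nonnegative, they satisfy $y^\Delta=kv$ and $v^\Delta=ky^\sigma$, and
\begin{equation}\label{eq:sinh}
y(b)=\frac{b-a}{l}\,\sinh kl .
\end{equation}

Write $|\cdot|$ for Lebesgue measure and $\mu_i$ for the lengths of the gaps. Since $(y+v)^\Delta\le k(1+k\mu)(y+v)$, Gronwall's inequality on time scales \cite[Chapter~6]{BP} gives
\[
y(b)\le e^{k|\T|}\prod_i(1+k\mu_i+k^2\mu_i^2)=e^{k|\T|+o(k)}\qquad(k\to\infty).
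\]
The last step uses $\sum\mu_i<\infty$ and dominated convergence. Hence $l\le|\T|$.

Next, discard the nonnegative contributions of the gaps in the integral equations for $y$ and $v$, and iterate. For $t<t'$ in $\T$, this shows that each of $y$ and $v$ grows between $t$ and $t'$ at least by the factor $\cosh(k|\T\cap[t,t']|)$. If $(t,t')$ is a gap, then also $y(t')\ge k(t'-t)v(t)$. Therefore
\[
y(b)\ge k(t'-t)\cosh\bigl(k|\T\cap[a,t]|\bigr)\cosh\bigl(k|\T\cap[t',b]|\bigr)
\ge\tfrac14k(t'-t)e^{kl}.
\]
This contradicts \eqref{eq:sinh} for large $k$. So $\T=[a,b]$, and then $b-a=l$.
\end{proof}

\begin{remark}
The sequence $(n^p)$ determines the time scale up to translation when $p=2$, and it allows every infinite, nowhere dense order type when $p\ge p_0$. We have not optimized $p_0$, and our examples have dimension at most $2/p_0$. The range $2<p<p_0$ remains open.
\end{remark}

\end{document}
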